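\documentclass[onecolumn,amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\cD{{\cal D}}
\def\cB{{\cal B}}
\newcommand{\req}[1]{Eq.~(\ref{#1})}

\begin{document}

\title{Nearly optimal traffic diversion to a common destination by re-routing few vehicles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
After roads are blocked, restoring optimal traffic may require new routes for vehicles that never used those roads. We call these vehicles bystanders and ask how many of them need to be disturbed. We assume that all vehicles share one destination, that the routes were optimal before the blockage, and that the cost of a link is proportional to its load raised to a power $\gamma>1$. If the blocked links carried a total load $\Omega$, then re-routing fewer than $k\Omega$ bystanders, for any integer $k\ge1$, brings the cost within a factor $1+(2^\gamma-2)/k$ of the new optimum, whatever the size and topology of the network. For every $\Omega$, the constant $2^\gamma-2$ is asymptotically sharp as $k$ grows. For $\Omega=1$, with one-way roads allowed, the bound is sharp for every $k$. For quadratic costs in heavy traffic, the worst relative loss is of order $1/k^2$ instead. Finally, for quadratic costs on two-way roads, leaving every bystander alone costs at most $7/3$ times the optimum, and this factor is best possible.
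\end{abstract}

\maketitle

\section{Introduction}

Drivers whose road is closed expect to be diverted. Drivers whose road is open do not, and each of them has to be reached and persuaded before a coordinated plan can take effect. Yet these bystanders matter. Building on the routing model of Yeung and Saad~\cite{YS}, Tai and Yeung~\cite{TY} derived a message-passing algorithm which diverts optimized traffic after links are broken. They observed that the optimal diversion can shift vehicles that were not on the broken links; in one of their examples, a single displaced vehicle makes two others change route. As we will see, one displaced vehicle can even make every vehicle in the network change route. This raises the question of how much is lost if only a limited number of bystanders may be moved.

Related questions have been studied in other settings. In telecommunications, schemes which restore only the interrupted traffic have been examined with respect to installation cost and throughput~\cite{OW,MMO}. In scheduling, one may seek the best solution within a budget of moved jobs~\cite{AMZ}, and bounded migration suffices to keep the makespan on identical machines nearly optimal~\cite{SSS}. The closest work concerns online algorithms with recourse. Bernstein, Holm and Rotenberg~\cite{BHR} keep an assignment of clients to servers nearly balanced with logarithmically many reassignments per arrival, but there each client loads a single resource. Gupta, Kumar and Stein~\cite{GKS}, and Krishnaswamy, Li and Suriyanarayana~\cite{KLS}, maintain single-sink flows with relaxed capacities, but they charge for changes of link flows and do not count the routes changed. These online results cover whole sequences of updates, whereas we treat one blockage of an optimal configuration. To our knowledge, the trade-off between congestion cost and the number of re-routed vehicles has not been determined for general networks.

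In this paper, we determine this trade-off for initially optimal traffic to a common destination. Suppose that link costs grow as the power $\gamma>1$ of the load, that the broken links carried a total load $\Omega$, and that $K\ge\Omega$ bystanders may be moved. We prove that the worst relative excess over the new optimal cost, over all networks, is
\begin{equation}
\label{eq_law}
(2^\gamma-2)\,\frac{\Omega}{K}\left[1+O\Big(\sqrt{\Omega/K}\Big)\right],
\end{equation}
where the implied constant is absolute. For $\gamma=2$, twenty bystanders per unit of blocked load always bring the cost within $10\%$ of the optimum. The upper bound is constructive and has a version for arbitrary convex costs. The lower bound already holds with two-way links of unit length, as in Ref.~\cite{TY}. We also obtain a faster decay for quadratic costs in heavy traffic, and sharp constants for $K=0$. Our algorithm uses augmenting paths~\cite{FF}, and the principle that short augmentations give near-optimality goes back to Hopcroft and Karp~\cite{HK}. The additional observation here is that the route of any bystander provides a way to the destination on which an augmentation can be cut short.

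\section{Model}

\subsection{The optimized network before blockage}

We consider a finite network whose links are two-way or one-way. Each vehicle follows a \emph{route}, which is a simple path from its origin to the common destination $\cD$; no origin equals $\cD$. A \emph{configuration} assigns a route to every vehicle. The load $I_e$ is the number of vehicles using link $e$ in either direction, and the cost of the configuration is $\sum_e c_e(I_e)$. Each $c_e$ is convex and strictly increasing on the non-negative integers, with $c_e(0)=0$. Our main case is that of \emph{power costs},
\begin{equation}
c_e(t)=\ell_e t^\gamma,\qquad \ell_e>0,\quad \gamma>1,
\end{equation}
where $\ell_e$ is the length of the link. Up to normalization, the model of Ref.~\cite{TY} has power costs and two-way links of unit length.

We fix a configuration of minimum cost, called the initial configuration. No link is used in both directions in an optimal configuration, since decomposing the net flow into routes would then lower the cost. We orient each used link along its traffic and each one-way link in its allowed direction, and orient the other links arbitrarily. We write $f_e\ge0$ for the initial load, and $f^S_e$ for the part of it due to a set $S$ of vehicles.

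A \emph{flow} is a real vector $h=(h_e)$ which has the same net outflow as $f$ at every node and is non-negative on one-way links. We extend $c_e$ to the real line as an even function, linear between consecutive integers, and write $C(h)=\sum_e c_e(h_e)$. We use three standard facts~\cite{AMO}.

\begin{enumerate}
\item[(F1)] \emph{Decomposition.} Let $h$ be an integer vector with the same net outflows as $f^S$, non-negative on one-way links. Then the vehicles of $S$ can be routed with load at most $|h_e|$ on every link.
\item[(F2)] \emph{Rounding.} For every flow $h$ there is an integer flow $h'$ with $\lfloor h_e\rfloor\le h'_e\le\lceil h_e\rceil$ and $C(h')\le C(h)$. Indeed, the flows within these bounds form a polytope with integer vertices, on which $C$ is affine.
\item[(F3)] \emph{Potentials.} The flow $f$ minimizes $C$ if and only if there are node potentials $\phi$ such that, with $p_e=\phi(u)-\phi(v)$ for a link $e$ oriented from $u$ to $v$,
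\begin{equation}
\label{eq_delta}
\delta_e(t):=c_e(t)-c_e(f_e)-p_e(t-f_e)\ge0
\end{equation}
for all real $t$ on two-way links and all $t\ge0$ on one-way links.
\end{enumerate}

By (F1) and (F2), $f$ does minimize $C$, and we fix such potentials. Each $\delta_e$ is convex and vanishes at $f_e$. Since all flows have the same net outflows, every flow $h$ satisfies
\begin{equation}
\label{eq_identity}
\sum_e p_e(h_e-f_e)=0,\qquad C(h)=C(f)+\sum_e\delta_e(h_e).
\end{equation}

\subsection{Broken links and bystanders}

A set $\cB$ of links is now broken, in such a way that every vehicle still has a route. As in Ref.~\cite{TY}, we measure the blockage by
\begin{equation}
\Omega=\sum_{e\in\cB}f_e,
\end{equation}
and we assume $\Omega\ge1$. A vehicle is \emph{displaced} if its initial route contains a broken link, and is a \emph{bystander} otherwise. The set $X$ of displaced vehicles has size at most $\Omega$. We fix an optimal configuration of the damaged network and denote its net flow by $g$, so that $g_e=0$ on $\cB$.

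\subsection{The quantities to be bounded}

Let $C_K$ be the least cost of a configuration which avoids $\cB$ and in which at most $K$ bystanders change route. Displaced vehicles may always take any route. With no restriction on bystanders, the least cost is
\begin{equation}
C_\infty=C(g)\ge C(f).
\end{equation}
For power costs, we define the worst relative loss
\begin{equation}
L_\gamma(K,\Omega)=\sup\frac{C_K-C_\infty}{C_\infty},
\end{equation}
where the supremum runs over all networks, sets of vehicles, optimal initial configurations and blockages of load $\Omega$. We also use the initial total distance $D=\sum_e\ell_ef_e$.

\section{Diversion algorithm by recruiting bystanders}

\subsection{The algorithm}

The inputs are an integer $q\ge1$ and a set $S_0\supseteq X$ of vehicles. The algorithm maintains a vector $h$ and three growing sets of vehicles. The set $S$, initially $S_0$, contains the vehicles allowed to change route. Traffic may be added along the initial routes of a set $A$, and removed along those of a set $R\subseteq S$.

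A link is \emph{held} if some vehicle outside $S$ uses it initially. Each link has a window $J_e$ of permitted values of $h_e$. For a held link,
\begin{equation}
\label{eq_window}
J_e=\big[f_e-f^R_e/q,\ f_e+f^A_e/q\big].
\end{equation}
For a functioning link that is not held, $J_e$ is the smallest interval containing both this interval and $g_e$. For a broken link, $J_e=\{0\}$. Broken links are never held, and
\begin{equation}
\label{eq_free}
g_e\in J_e\quad\mbox{whenever $e$ is not held.}
\end{equation}
The windows can only grow as the three sets grow, and on one-way links they contain no negative values.

We begin with $A=\emptyset$ and one of two starts:
\begin{enumerate}
\item[(a)] $R=\emptyset$, with $h_e=0$ on $\cB$ and $h_e=f_e$ elsewhere;
\item[(b)] $q=1$, $R=X$ and $h=f-f^X$.
\end{enumerate}
The vector $h$ need not be a flow yet. A node has a \emph{surplus} if the net outflow of $f-h$ is positive there, and a \emph{deficit} if it is negative. The total surplus equals the total deficit, and is at most $\Omega$ for both starts. With start (b), the only deficit is at $\cD$. There is a \emph{residual arc} along $e$ if $h_e<\max J_e$, and against $e$ if $h_e>\min J_e$.

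While there is a surplus, we perform the following round.
\begin{enumerate}
\item If a residual path leads from a surplus node to a deficit node, go to step 3.
\item Let $U$ be the set of nodes reachable by residual arcs from a surplus node, and $U'$ the set of nodes from which a deficit node is reachable. Choose vehicles $\nu,\mu\notin S$, possibly equal, whose initial routes visit $U$ and $U'$ respectively. Add $\nu$ to $A$, add $\mu$ to $R$, and add both to $S$. There are two exceptions. With start (b), no $\mu$ is chosen. If the total surplus is exactly $1/q$, then $\nu$ is added to $S$ only if $\nu=\mu$.
\item Send an amount $1/q$ along a simple residual path from a surplus node to a deficit node.
\end{enumerate}

\subsection{Validity of the algorithm}

\begin{lemma}
\label{lem}
Every step can be carried out, and there are at most $q\Omega$ rounds. At the end, $|S\setminus S_0|\le2q\Omega-1$ with start (a), and $|S\setminus S_0|\le\Omega-1$ with start (b). There is then a configuration avoiding $\cB$ in which all vehicles outside $S$ keep their routes, and whose cost is at most
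\begin{equation}
\label{eq_lemma}
C_\infty+\sum_e\max\big\{\delta_e(f_e+f^A_e/q),\ \delta_e(f_e-f^R_e/q)\big\}.
\end{equation}
\end{lemma}

\begin{proof}
All values $h_e$, window ends, surpluses and deficits are multiples of $1/q$. Step 3 therefore preserves $h_e\in J_e$, creates no new surplus or deficit, and lowers the total surplus by $1/q$. This bounds the number of rounds. The second exception applies only in the last round, which gives the bounds on $|S\setminus S_0|$ and shows that $A\cup R\subseteq S$ at the beginning of every round.

Suppose that step 2 is reached. The set $U$ contains a surplus node and no deficit node, so $g-h$ has positive net outflow from $U$. Hence $g-h$ points out of $U$ on some link $e$ with exactly one end in $U$. No residual arc leaves $U$, so $g_e\notin J_e$. By \req{eq_free} the link is held, and a vehicle holding it can serve as $\nu$. In the same way, $g-h$ points into $U'$ on some link while no residual arc enters $U'$, and this link provides $\mu$.

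Before the update, every link on the route of $\nu$ is held, so its window is given by \req{eq_window}. Since $\nu$ is new to $A$, the upper ends of all these windows rise by at least $1/q$. Thus $\cD$ becomes reachable from a node of $U$ along the route of $\nu$. With start (b), this is the path needed in step 3. With start (a), the lower ends of the windows on the route of $\mu$ likewise fall by at least $1/q$, so we can continue from $\cD$ backwards along that route to $U'$. All earlier residual arcs remain, so step 3 is again possible.

At the end, $h$ is a flow with $h_e\in J_e$. The convex function $\delta_e\ge0$ attains its maximum over $J_e$ at an end of $J_e$. Hence $\delta_e(h_e)$ is at most $\delta_e(g_e)$ plus the $e$-th term of the sum in \req{eq_lemma}. This also holds on broken links, where $h_e=g_e$. By \req{eq_identity}, $C(h)$ is at most the quantity (\ref{eq_lemma}).

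It remains to turn $h$ into routes. Round $h$ to an integer flow $h'$ by (F2), which keeps it zero on $\cB$, and let $x=f-f^S$. On a held link, $h_e\ge f_e-f^R_e\ge x_e$, and so $h'_e\ge x_e$. On any other link, $x_e=0$. Thus $x_e+|h'_e-x_e|=|h'_e|$ everywhere, and (F1) applies to $h'-x$. Routing the vehicles of $S$ accordingly, and leaving the others alone, gives loads at most $|h'_e|$.
\end{proof}

\subsection{Computational cost}

The flow $g$ and the potentials are obtained from ordinary convex-cost flow problems. After that, each round takes a constant number of graph searches. Rounding is needed only if $q>1$.

\section{Analytical bounds}

\subsection{General convex costs}

The algorithm does not control which vehicles it recruits. We therefore place the most expensive ones in $S_0$, so that they cannot be recruited.

\begin{theorem}
\label{th_upper}
In the model above, for every integer $k\ge1$,
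\begin{equation}
C_{k\Omega-1}\le C_\infty+\frac{C(2f)-2C(f)}{k},
\end{equation}
where $C(2f)=\sum_ec_e(2f_e)$. In particular, for power costs,
\begin{equation}
C_{k\Omega-1}\le\Big(1+\frac{2^\gamma-2}{k}\Big)C_\infty .
\end{equation}
\end{theorem}

\begin{proof}
We give each vehicle $\nu$ two non-negative weights,
\begin{equation}
\alpha_\nu=\sum_{e\in\nu}\frac{\delta_e(2f_e)}{f_e},\qquad
\beta_\nu=\sum_{e\in\nu}\frac{\delta_e(0)}{f_e},
\end{equation}
where the sums run over its initial route. The weight of a set is the sum over its members. The potentials cancel in $\delta_e(2f_e)+\delta_e(0)$, so
\begin{equation}
\label{eq_total}
\sum_\nu(\alpha_\nu+\beta_\nu)=C(2f)-2C(f).
\end{equation}
For $f_e\ge1$ and $0\le t\le f_e$, convexity gives $\delta_e(f_e+t)\le t\,\delta_e(2f_e)/f_e$ and $\delta_e(f_e-t)\le t\,\delta_e(0)/f_e$. For $q=1$, the sum in \req{eq_lemma} is therefore at most $\alpha(A)+\beta(R)$.

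Sort the bystanders by decreasing $\alpha$ and cut the list into consecutive blocks $A_0,A_1,\dots$ of size $\Omega$, where the last non-empty block may be smaller and later blocks are empty. Sort them by decreasing $\beta$ to obtain blocks $R_1,R_2,\dots$ in the same way, and put $R_0=X$. For each pair $i,j\ge0$ with $i+j=k-1$, run the algorithm with $q=1$ and
\begin{equation}
S_0=X\cup\bigcup_{i'<i}A_{i'}\cup\bigcup_{j'<j}R_{j'},
\end{equation}
using start (a) if $j\ge1$ and start (b) if $j=0$. The final set $S$ contains at most $i\Omega+(j-1)\Omega+2\Omega-1$ bystanders in the first case, and at most $i\Omega+\Omega-1$ in the second. Both numbers equal $k\Omega-1$.

The set $A$ consists of at most $\Omega$ vehicles outside $S_0$, so $\alpha(A)\le\alpha(A_i)$. Similarly $\beta(R)\le\beta(R_j)$ if $j\ge1$, while $R=R_0$ if $j=0$. Hence
\begin{equation}
C_{k\Omega-1}-C_\infty\le\alpha(A_i)+\beta(R_{k-1-i}),\qquad 0\le i\le k-1 .
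\end{equation}
The sets $A_i$ are disjoint, and so are the sets $R_j$. Averaging over $i$ and using \req{eq_total} proves the first claim. For power costs, $C(2f)=2^\gamma C(f)$ and $C(f)\le C_\infty$.
\end{proof}

Any part of the cost that is linear in the load, such as free-flow travel time, cancels in $C(2f)-2C(f)$. Only congestion contributes to the bound.

\subsection{Quadratic costs in heavy traffic}

When links carry many vehicles, it is better to spread the disturbance thinly over many routes.

\begin{theorem}
\label{th_heavy}
For power costs with $\gamma=2$ and every integer $q\ge1$,
\begin{equation}
\label{eq_heavy}
C_{2q\Omega-1}\le C_\infty+\frac{C(f)}{q^2}+\frac{2D}{q}.
\end{equation}
If every initially used link carries at least $q$ vehicles, then $C_{2q\Omega-1}\le(1+3/q^2)\,C_\infty$.
\end{theorem}

\begin{proof}
On a used link, \req{eq_delta} at $t=f_e\pm1$ gives $|p_e-2\ell_ef_e|\le\ell_e$. Thus $\delta_e(f_e+u)\le\ell_e(u^2+|u|)$ for integer $u$. The linear interpolant of $u^2$ between integers is at most $u^2+|u|$, so $\delta_e(f_e+u)\le\ell_e(u^2+2|u|)$ for real $u$. Apply Lemma~\ref{lem} with $S_0=X$ and start (a). Unused links contribute nothing to the sum in \req{eq_lemma}, and on used links $|u|\le f_e/q$. This gives \req{eq_heavy}. Under the last assumption, $D\le C(f)/q$.
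\end{proof}

\subsection{Diversion without moving any bystander}

Theorem~\ref{th_upper} covers $K=0$ only when $\Omega=1$. For arbitrary $\Omega$ we compare costs link by link, in the manner of price-of-anarchy proofs~\cite{CK}.

\begin{theorem}
\label{th_zero}
For power costs and any $\Omega$, we have (i) $C_0\le(2^\gamma-1)\,C_\infty$, and (ii) $C_0\le\frac73\,C_\infty$ if $\gamma=2$ and all links are two-way.
\end{theorem}

\begin{proof}
Let $x=f-f^X$ be the initial load of the bystanders. Let $z$ be the net flow of the displaced vehicles in the fixed optimal configuration of the damaged network. Then $0\le x_e\le f_e$, the integer $z_e$ lies between $0$ and $g_e$, and $x+z$ is a flow. The displaced vehicles can follow either $z$ or, by (F1), $g-x$. Hence
\begin{equation}
\label{eq_two}
C_0\le\sum_e\ell_e(x_e+|z_e|)^\gamma,\qquad
C_0\le\sum_e\ell_e(x_e+|g_e-x_e|)^\gamma .
\end{equation}
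We may orient initially unused links so that $g_e\ge0$. Below we consider one link, drop its index, and divide $p$ and $\delta$ by its length.

(i) Put $m=2^{\gamma-1}$ and $a=2m-1$. By Eqs.~(\ref{eq_identity}) and (\ref{eq_two}), it suffices to prove
\begin{equation}
\label{eq_link}
(x+|z|)^\gamma-p(x+z-f)\le a|g|^\gamma-mp(g-f).
\end{equation}
If $f=0$, then $p\le1$, and the claim follows from
\[
z^\gamma+p(mg-z)\le z^\gamma+(g-z)+(m-1)g\le mg^\gamma\le ag^\gamma .
\]
Let $f\ge1$. From $\delta(0)\ge0$ and $\delta(2f)\ge0$ we have $f^\gamma\le pf\le af^\gamma$. We will also use $(u+v)^\gamma\le m(u^\gamma+v^\gamma)$ for $u,v\ge0$.

If $g=-G<0$, then, since $x^\gamma\le px$, the left side of \req{eq_link} is at most $mpx+mG^\gamma+p(f-x)+pG$. This is at most $aG^\gamma+mp(f+G)$, as required.

If $g\ge0$, the left side is a convex function of $x+z\in[0,f+g]$, so it suffices to check the two ends. At $x+z=f+g$, the right side minus the left side is at least $(m-1)\delta(g)+\delta(0)\ge0$. At $x+z=0$, the claim reads $pw\le ag^\gamma$ with $w=f+m(g-f)$. We may assume $w>0$, which implies $g>0$. There are three cases.
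\begin{itemize}
\item If $g\ge f$, then $\delta(g)\ge0$ gives $pw\le af^\gamma+m(g^\gamma-f^\gamma)\le ag^\gamma$.
\item If $g<f$ and $\gamma\ge2$, then $m\ge\gamma$, so $w\le f+\gamma(g-f)\le f(g/f)^\gamma$. Now use $pf\le af^\gamma$.
\item If $g<f$ and $\gamma<2$, put $r=f/g-1$, so that $w=g[1-(m-1)r]$. From $\delta(f+g)\ge0$ we get $pg\le g^\gamma P(r)$, where $P(r)=(2+r)^\gamma-(1+r)^\gamma$. As $P$ is concave and $\gamma\le a$, we have $P(r)\le a+\gamma(m-1)r\le a[1+(m-1)r]$. Thus $pw\le ag^\gamma[1-(m-1)^2r^2]\le ag^\gamma$.
\end{itemize}

(ii) We add twice the first bound in \req{eq_two} to the second. By \req{eq_identity}, it suffices to prove $\Psi\ge0$, where
\begin{equation}
\Psi=7g^2+p(4f+2x+2z-6g)-2(x+|z|)^2-(x+|g-x|)^2 .
\end{equation}
If $x\le g$, the last square equals $g^2$, and $\Psi$ is a concave function of $x+z\in[0,f+g]$. Its values at the two ends are $6\delta(g)+2\delta(2f)$ and $2\delta(g)+2\delta(g-f)$, which are non-negative on a two-way link.

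In the remaining cases $f\ge1$, so $p\ge2f-1\ge\max(1,2x-1)$. If $0\le g<x$, the factor multiplying $p$ is at least $6x+2z-6g>0$. Therefore
\[
\Psi\ge7g^2+(2x-1)(6x+2z-6g)-2(x+z)^2-(2x-g)^2 .
\]
The right side is concave in $z\in[0,g]$. With $d=x-g\ge1$, its values at the two ends are $6d(d-1)+4xg$ and $4d(d-1)+2x(x-1)$, which are non-negative.

Finally, if $g=-G<0$, the factor multiplying $p$ is at least $6x+4G$. As $x$ and $G$ are integers,
\[
\Psi\ge7G^2+(2x-1)(6x+4G)-2(x+G)^2-(2x+G)^2=4G(G-1)+6x(x-1)\ge0 .\qedhere
\]
\end{proof}

\section{Results}

We now construct networks which match these bounds, and so determine the worst-case losses.

\subsection{The dependence on the number of re-routed bystanders}

In the following network, the $\Omega$ diversions all pass through the routes of the same bystanders. A planner with a limited budget therefore cannot complete some of them by abandoning the others.

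\begin{theorem}
\label{th_law}
Let $\gamma>1$, let $K\ge\Omega\ge1$ be integers, and put $\kappa=K/\Omega$. Then
\begin{equation}
\frac{2^\gamma-2}{\kappa+4+\sqrt{8(\kappa+1)}}\le L_\gamma(K,\Omega)\le\frac{2^\gamma-2}{\lfloor\kappa\rfloor},
\end{equation}
which gives \req{eq_law}. The lower bound holds for a network with two-way links of unit length, distinct origins, $\Omega$ broken links, and degree at most three at all nodes other than $\cD$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{th_upper} with $k=\lfloor\kappa\rfloor$. For the lower bound, put $s=\lceil\Omega\sqrt{2(\kappa+1)}\,\rceil$ and $n=K+s$.

We build a piece of honeycomb lattice. For $1\le i\le n$, column $i$ is a path of vertical links through the nodes $(i,t)$ with $t=2\Omega-1,\dots,1,0$. A separate path of $s$ links, called a spoke, joins $(i,0)$ to $\cD$. For each odd $t\in\{1,3,\dots,2\Omega-1\}$ we add:
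\begin{itemize}
\item two nodes $(0,t)$ and $(n+1,t-1)$, joined by a link which will be broken;
\item a spoke of $s+t-1$ links from $(n+1,t-1)$ to $\cD$;
\item slanted links between $(i,t)$ and $(i+1,t-1)$ for $0\le i\le n$.
\end{itemize}
For $1\le i\le n$, bystander $i$ starts at $(i,2\Omega-1)$ and follows its column and its spoke. One further vehicle starts at each $(0,t)$, takes the link to $(n+1,t-1)$, and follows the spoke there. These $\Omega$ vehicles will be displaced.

Give $(i,t)$ the height $s+t$, and let heights fall by one per link along spokes, down to $0$ at $\cD$. The two ends of every link differ in height by one. The total route length of any configuration is thus at least the sum $H$ of the heights of the origins, and $H\le(n+\Omega)(s+2\Omega)$. For integers $I\ge0$, convexity gives $I^\gamma\ge I+(2^\gamma-2)(I-1)_+$, where $u_+=\max(u,0)$. So every configuration costs at least
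\begin{equation}
\label{eq_overlap}
H+(2^\gamma-2)\sum_e(I_e-1)_+ .
\end{equation}
The initial configuration costs $H$ and is optimal. After the blockage, send one unit downwards on every spoke, on every slanted link, and on every vertical link whose upper end has even $t$. This is a flow, since each node with odd $t$ passes one unit to its slanted link, and each node with even $t$ receives one unit from its slanted link and passes it downwards. Its cost is $H$, so $C_\infty=H$.

Now take any configuration avoiding $\cB$ in which at most $K$ bystanders change route. At least $s$ bystanders keep their routes. Let $I_i$ be the load on the spoke of column $i$, and put $y=\sum_{i=1}^n(I_i-1)_+$. These spokes contribute $sy$ to the sum in \req{eq_overlap}.

Suppose that bystander $i$ keeps its route. The spokes of columns $1,\dots,i$ carry at most $i+y$ vehicles, one of which is bystander $i$. There are $\Omega+i-1$ vehicles starting to the left of column $i$, so at least $\Omega-y$ of them use a spoke to its right. Routes do not pass through $\cD$, so each of these vehicles crosses column $i$. Slanted links meet the column at even $t$ from the left and at odd $t$ from the right, so each crossing uses a vertical link. Bystander $i$ occupies all these links. Column $i$ thus contributes at least $(\Omega-y)_+$ to the sum.

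The sum in \req{eq_overlap} is therefore at least $sy+s(\Omega-y)_+\ge s\Omega$. With $\sigma=s/\Omega$,
\[
\frac{C_K-C_\infty}{C_\infty}\ge\frac{(2^\gamma-2)\,s\Omega}{(K+s+\Omega)(s+2\Omega)}
=\frac{2^\gamma-2}{\kappa+3+\sigma+2(\kappa+1)/\sigma}.
\]
The claim follows because $0\le\sigma-\sqrt{2(\kappa+1)}\le1$.
\end{proof}

The same count shows that the sum in \req{eq_overlap} is positive as soon as one bystander keeps its route. Exact optimality can thus require every vehicle to move, even for $\Omega=1$. Moreover, $C_\infty=C(f)$ in this network. The loss $C_K-C_\infty$ therefore cannot be bounded by any multiple of the optimal increase in cost, which is why we compare it with the total cost.

\subsection{The case of a single displaced vehicle}

\begin{theorem}
\label{th_one}
With one-way links allowed, $L_\gamma(K,1)=(2^\gamma-2)/(K+1)$ for every $\gamma>1$ and every integer $K\ge0$.
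\end{theorem}

\begin{proof}
Put $k=K+1$. The upper bound is Theorem~\ref{th_upper}. For the lower bound, let $a=2^\gamma-1$ and
\[
r_i=1-\frac{(a-1)\,a^i}{a^{k+1}-1},\qquad 0\le i\le k .
\]
These numbers are positive and decreasing. They satisfy $\sum_ir_i=k$, $ar_k=r_0$, and $ar_i-r_{i+1}=a-1$ for $i<k$.

Take nodes $v_0,\dots,v_k$, with a one-way link of length $r_i$ from $v_i$ to $\cD$. Vehicle $i$ starts at a node $o_i$, which has one-way links of length $\lambda$ to $v_i$ and $v_{i+1}$, where $v_{k+1}=v_0$. These short links cost $(k+1)\lambda$ in every configuration. Initially vehicle $i$ travels via $v_i$. This is optimal, since each additional vehicle at a node $v_i$ costs at least $ar_k=r_0$, while each emptied node saves at most $r_0$.

Break the link from $o_k$ to $v_k$. Shifting every vehicle restores the initial cost, so $C_\infty=k+(k+1)\lambda$. With at most $K$ moves, at least one of the $k$ bystanders stays. Each maximal run $i,\dots,j-1$ of staying bystanders doubles the load at $v_i$ and empties $v_j$, and all other nodes $v$ keep load one. The run raises the cost by $ar_i-r_j\ge ar_i-r_{i+1}=a-1$. Hence $C_K-C_\infty\ge2^\gamma-2$, and we let $\lambda\to0$.
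\end{proof}

\subsection{The dependence on traffic volume}

The network of Theorem~\ref{th_law} has $D=C(f)$, so a term of order $D/q$ is needed in \req{eq_heavy}. A term of order $C(f)/q^2$ is also needed, however heavy the traffic.

\begin{theorem}
Let $\gamma=2$. For all integers $k\ge0$ and $F\ge1$, there is a two-way network in which every link initially carries at least $F$ vehicles, and in which breaking one link gives $\Omega=F$, $C_\infty\le2C(f)$ and
\begin{equation}
C_{k\Omega}-C_\infty\ge\frac{C(f)}{6400\,(k+1)^2}.
\end{equation}
\end{theorem}

\begin{proof}
Put $n=8(k+1)$ and $\lambda=1/(10n^2)$, and take indices modulo $n$. Each node $v_i$ is joined to $\cD$ by a spoke consisting of one link of length $1$. Each node $o_i$ is joined to $v_i$ and $v_{i+1}$ by rim links of length $\lambda$. It is the origin of $2F$ vehicles, half of which initially take each rim link and the adjacent spoke. Every route uses one spoke and at least one rim link, so these uniform loads are optimal, with $C(f)=(4+2\lambda)nF^2$. Break the link $o_0v_0$. Sending all vehicles from each $o_i$ via $v_{i+1}$ shows that $C_\infty\le C(f)+2\lambda nF^2$.

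Consider a configuration counted in $C_{k\Omega}$. Write its net flows from $o_i$ to $v_i$ and to $v_{i+1}$ as $F-u_i$ and $F+u_i$, so that $u_0=F$. The spoke at $v_i$ then has load $2F-u_i+u_{i-1}$. Let $T\ge2nF$ be the total load on the rim. Using $I^2\ge F^2+2F(I-F)$ on rim links, the cost is at least
\[
C(f)+\sum_i(u_i-u_{i-1})^2+2\lambda F\,(T-2nF).
\]
If some $u_i<3F/4$, then $\sum_i|u_i-u_{i-1}|\ge F/2$. By the Cauchy--Schwarz inequality, the second term is then at least $F^2/(4n)=\frac52\lambda nF^2$.

Otherwise, let $b_i$ be the number of initial users of $o_iv_i$ who change route, so that $\sum_ib_i\le(k+1)F=nF/8$. At least $F-b_i$ vehicles travel from $o_i$ to $v_i$, so the load of this link is at least $2(F-b_i)-(F-u_i)$. Adding the load of $o_iv_{i+1}$ and summing gives $T-2nF\ge2\sum_i(u_i-b_i)\ge5nF/4$. The third term is then at least $\frac52\lambda nF^2$.

In both cases $C_{k\Omega}-C_\infty\ge\frac12\lambda nF^2\ge\lambda C(f)/10$, as claimed.
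\end{proof}

\subsection{The largest benefit of coordinating the bystanders}

Theorem~\ref{th_one} with $K=0$ shows that the factor $2^\gamma-1$ in Theorem~\ref{th_zero} is best possible. So is the factor $7/3$. To see this, take $\gamma=2$ and a two-way network with lengths
\[
\ell_{v\cD}=3,\quad\ell_{v'\cD}=1,\quad\ell_{ov}=\ell_{ov'}=2,\quad\ell_{o'v}=\ell_{o'v'}=\lambda .
\]
Two vehicles initially follow $o\,v\,\cD$ and $o'v'\cD$, at cost $6+\lambda$. This is optimal by (F3), with $\phi(\cD)=0$, $\phi(v)=\phi(v')=3$, $\phi(o)=5$ and $\phi(o')=3+\lambda$.

Break the link $o'v'$. The routes $o\,v'\cD$ and $o'v\,\cD$ again cost $6+\lambda$. If the bystander stays, the displaced vehicle must take $o'v\,\cD$ or $o'v\,o\,v'\cD$, and both choices give a total cost of $14+\lambda$. The ratio tends to $7/3$ as $\lambda\to0$. For rational $\lambda$, rescaling and subdividing the links gives the same ratio with unit lengths. Thus $7/3$ is the exact supremum of $C_0/C_\infty$ in the quadratic model of Ref.~\cite{TY}. One-way roads raise it to $3$.

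\subsection{The role of the common destination}

Vehicles which may end at any one of several destinations are covered by our results, since these destinations can be merged. If each vehicle has a prescribed destination, however, two destinations already destroy the decay with $K$.

Take a one-way road to a second destination $\cD'$, containing $n$ disjoint links of length $1$ connected by links of length $\lambda$. For each of these $n$ links, a bystander enters just before it and leaves for $\cD$ just after it, by one-way links of length $\lambda$. Each bystander also has a private one-way link of length $1+2\lambda$ from its origin to $\cD$. One more vehicle travels from the start of the road to $\cD'$ by a direct one-way link of length $\lambda$. Every vehicle is alone on a shortest route, so the configuration is optimal. When the direct link is broken, its vehicle must use the whole road. Then $C_K\ge2^\gamma(n-K)$, while $C_\infty\le2n+O(n\lambda)$. For any fixed $K$, the ratio of these bounds tends to $2^{\gamma-1}>1$ as $\lambda\to0$ and $n\to\infty$, although $\Omega=1$.

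\section{Conclusion}

We studied how many bystanders must be re-routed after links break in an optimized network with a common destination. Exact optimality may need all of them. Near-optimality needs a number proportional to the blocked load, independent of the size of the network and of the number of vehicles. For power costs, the worst relative loss with $K$ re-routed bystanders is asymptotic to $(2^\gamma-2)\Omega/K$ as $K/\Omega$ grows. For quadratic costs, it falls to order $(\Omega/K)^2$ in sufficiently heavy traffic, and on two-way roads the worst cost ratio with no bystander moved is exactly $7/3$.

These results concern the worst case. The sharp constant in heavy traffic remains open, as does the typical loss on random graphs and real highway networks, which may be much smaller.

\end{document}
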